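# Simultaneous Huber Estimation of a Regression and a Power Variance Function Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62J05; Secondary 62F35, 68Q17.

*Key words and phrases.* Weighted M-estimates, estimated weights, Proposal 2, multiple roots, computational complexity.

**Abstract.** We study the Carroll–Ruppert equations for a linear model with scales σ(1+|τᵢ|)^θ, where τᵢ is the mean response, using Huber's monotone ψ and the Proposal 2 function χ. When the number of regressors is part of the input, finding an approximate simultaneous solution for (β, σ, θ) is PPAD-complete. Even the signs of the regression coefficients at a solution are PPAD-hard to find. If the fitted values in the variance function are frozen, an approximate solution can be found in polynomial time. For known groups of unequal variance, the problem is polynomial for two groups and PPAD-complete for three. In the power model the equations can have exponentially many roots, and it is NP-hard to decide whether a given coefficient is positive at one of them. The negative results are worst-case results.

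## 1. Introduction.

Our setting is the linear model

$$Y_i=\tau_i+\sigma_i\epsilon_i,\qquad \tau_i=x_i\beta,\qquad i=1,\dots,N,\tag{1.1}$$

with β in ℝᵖ and scales tied to the means by

$$\sigma_i=\sigma(1+|\tau_i|)^\theta .\tag{1.2}$$

Carroll and Ruppert (1981) extended Huber's Proposal 2 to such models. They estimate (σ, θ) from a preliminary fit and then compute a weighted M-estimate of β. Under regularity conditions, the result is asymptotically as good as if the weights were known. The variance function (1.2) is the one used in their main simulation and their example.

In Section 4 they report an attempt to solve the regression and variance equations simultaneously. Their root finder sometimes failed, and they expected better optimization methods to remove the difficulty. This is a reasonable expectation. The function ψ is monotone, each of their two stages is a convex problem, and for θ = 0 the simultaneous problem for (β, σ) is convex as well (Huber (1981, Chapter 7)). We ask whether the simultaneous problem remains tractable when the one parameter θ is added.

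Simultaneous equations have since been used to define estimates; see Giltinan, Carroll and Ruppert (1986) and the survey of Amado et al. (2023). The convergence theory for schemes of this kind is asymptotic. For instance, Jiang, Luan and Wang (2007) show that alternating between mean and covariance equations converges with probability tending to one, for fixed p and under regularity conditions. The hardness results we know for robust estimates, such as those of Bernholt (2006), concern global optimization of nonconvex criteria.

Closest in spirit is the theorem of Anagnostides et al. (2026) that a fixed point of repeated retraining is PPAD-hard to find. There the way in which the distribution responds to the fit is part of the input. Here the model and the score functions are fixed, there are only two variance parameters, and only the data can be chosen.

We show that the simultaneous problem is PPAD-complete, that is, as hard as finding a Brouwer fixed point or a Nash equilibrium (Papadimitriou (1994)). We also locate the cause. It is the dependence of σᵢ on the *current* fitted value, since the problem becomes polynomial when that value is replaced by a known covariate.

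The reduction starts from Mehta's (2014) theorem on planar piecewise linear maps. It also borrows her idea of evaluating a circuit through a triangular system of complementarity conditions. The new work is to realize such a system inside the Huber equations and to rule out all unintended roots.

## 2. The simultaneous equations.

The data are a rational N × p matrix X of rank p, with rows xᵢ, and a rational vector Y. Put

$$\psi(r)=\max(-1,\min(r,1)),\qquad \chi(r)=\psi^2(r)-\alpha .$$

Here α ∈ (0,1) is any fixed number whose digits can be computed in polynomial time. Huber's tuning constant k is absorbed into σ, and the usual normal calibration is α = E min(1, Z²/k²) with Z standard normal.

Write

$$\gamma=(\log\sigma,\theta),\quad h(t)=\log(1+|t|),\quad t_i=x_i\beta,\quad s_i=\sigma e^{\theta h(t_i)},\quad r_i=(Y_i-t_i)/s_i .$$

Equations (2.4) and (3.4) of Carroll and Ruppert, taken together, are

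$$U(\beta,\gamma)=\sum_i x_i'\,\psi(r_i)/s_i=0,\tag{2.1}$$

$$G(\beta,\gamma)=\sum_i\chi(r_i)\,(1,h(t_i))'=0.\tag{2.2}$$

A *root* is a solution in ℝᵖ × ℝ², with no restriction on the parameters.

We also need approximate solutions, and we define them by the stopping rule of the usual reweighting algorithm. Let B(β,γ) be the weighted least squares estimate with weights

$$\omega_i=\{s_i\max(s_i,|Y_i-t_i|)\}^{-1}.$$

With Ω = diag(ωᵢ),

$$U=X'\Omega X\,(B-\beta).\tag{2.3}$$

Carroll and Ruppert suggest the restriction |θ| ≤ 1.5. Accordingly, let K = [−L, L] × [−3/2, 3/2], and let Π_K be the projection onto K. Norms are maximum norms throughout. A *δ-root* is a pair with γ ∈ K and

$$\|B(\beta,\gamma)-\beta\|\le\delta,\qquad \|\Pi_K(\gamma+G)-\gamma\|\le\delta .\tag{2.4}$$

The integer L is given in unary. The data and δ ∈ (0,1) are given in binary. We write "poly" for a polynomial in the input length.

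An *elemental fit* is a vector that fits exactly p observations with linearly independent rows. We use the following theorem of Jacobi (see Ben-Tal and Teboulle (1990)).

> **(J)** Every weighted least squares estimate with positive weights is a convex combination of the elemental fits.

By (J) and Cramer's rule, B takes its values in a cube 𝓑 of side 2^poly. Brouwer's theorem, applied to

$$(\beta,\gamma)\mapsto(B,\ \Pi_K(\gamma+G))\quad\text{on }\mathcal B\times K,\tag{2.5}$$

shows that (2.4) can always be satisfied, even with δ = 0. A solution with δ = 0 and γ interior to K is a root.

## 3. Difficulty of finding a root.

Our main result is the following.

**Theorem 1.** *Assume (1.2), with ψ and χ as in Section 2 and p part of the input.*

*(i) Finding a δ-root is PPAD-complete.*

*(ii) The data sets in the reduction have N = O(p), have at least one root, and satisfy 1 < θ < 3/2 at every root. On these data sets it is PPAD-hard even to output the signs of β₁, …, βₚ at some root or δ-root.*

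The proof is in Appendix B. Part (ii) shows that the difficulty does not come from the restriction to K or from asking for many digits of the answer.

The construction is easiest to describe by calling ψ(rᵢ)/sᵢ the *force* of observation i, so that (2.1) is a list of force balances. It has three parts.

First, three observations have forces whose ratios reveal (σ, θ).

Second, a pair of observations with the same design row, one on each side of the fit, exerts no net force until one of them ceases to be clipped. Two such pairs compute a positive part exactly. A triangular design therefore computes any piecewise linear function of the force ratios.

Third, the result must be returned to (2.2) without disturbing the computation. For this we use observations whose scale is much larger than their fitted value. Such an observation adjusts its standardized residual almost entirely by changing its own scale, while its fit hardly moves in units of that scale. This is where the dependence of the variance on the mean is used.

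The two equations (2.2) then become the fixed point equations of a planar map of our choice.

## 4. Frozen variance covariates.

Suppose that h(tᵢ) is replaced, in sᵢ and in G, by a given number hᵢ. It could be a covariate, or it could be computed from a preliminary fit. We still solve for β, σ and θ simultaneously.

**Theorem 2.** *If the hᵢ are given rationals with |hᵢ| ≤ L, a δ-root can be found in polynomial time.*

When hᵢ takes two values, this is the model of two known groups with unequal variances. For three known groups, let sᵢ = exp(γₖ) in group k, and let Gₖ be the sum of χ(rᵢ) over that group. Define δ-roots by (2.4) with K = [−L, L]³.

**Theorem 3.** *For three known groups, with p part of the input, finding a δ-root is PPAD-complete. Finding the signs of β at a root is PPAD-hard, on data sets that have a root.*

Thus with frozen covariates the boundary lies between two and three variance parameters, whereas under (1.2) two parameters already give hardness. The proofs are in Appendix C.

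## 5. Feedback and optimization.

The feedback estimate in Section 5 of Carroll and Ruppert maximizes a likelihood jointly in β and the variance parameters. It therefore comes with a criterion that an algorithm can improve at each step. One might hope for a similar criterion for (2.1)–(2.2).

By a *local search method* we mean three polynomial-time procedures acting on states of polynomial length. The first gives a starting state, and the second evaluates a rational criterion. The third either moves to a state with a strictly smaller criterion or halts. The number of steps may be exponential. The problems solved by such methods form the class PLS (Johnson, Papadimitriou and Yannakakis (1988)).

**Corollary.** *Unless PPAD ⊆ PLS, there is no local search method for model (1.2) such that, for all data, a δ-root can be computed in polynomial time from every halting state.*

Indeed, such a method would place the problem of Theorem 1 in PLS. The corollary applies whatever criterion is chosen, including the sum of squares of the equations.

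## 6. An example with many roots.

Applying the construction to iterates of the tent map gives a result whose first part needs no complexity assumption.

**Theorem 4.** *Assume (1.2), with ψ and χ as in Section 2.*

*(i) For every n there are data with p = n + 10 and N = O(n) for which each of the 2ⁿ sign patterns of (β₁, …, βₙ) occurs at a root.*

*(ii) Given data that have a root, and an index j, it is NP-hard to distinguish the case "βⱼ < −1 at every root" from the case "βⱼ > 1 at some root".*

The proof is in Appendix B. Replicating a data set leaves its roots unchanged and sends the nominal standard errors to zero. Hence the roots in (i) can be made to lie arbitrarily many standard errors apart.

These results have limits. In our examples p grows, and the numbers, although of polynomial length, span an exponential range. They do not show that the failures seen by Carroll and Ruppert with p = 2 were unavoidable, and they do not conflict with fixed-p asymptotics. We prove nothing about ψ(r) = r or about other functions of the mean in place of (1.2). The results do give a reason to keep the staged estimate: it already has the known-weights limit distribution, and it requires only convex problems.

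## REFERENCES

Adsul, B., Garg, J., Mehta, R. and Sohoni, M. (2011). Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. *Proc. 43rd ACM Symp. Theory of Computing.*

Amado, C., Bianco, A. M., Boente, G. and Rodrigues, I. M. (2023). Robust estimation of heteroscedastic regression models: a brief overview and new proposals. arXiv:2311.02822.

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T. and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 165–170.

Bernholt, T. (2006). Robust estimators are hard to compute. Technical report, Universität Dortmund.

Carroll, R. J. and Ruppert, D. (1981). Robust estimation in heteroscedastic linear models. Report AFOSR-TR-81-0219. Published in *Ann. Statist.* 10 (1982), 429–441. We follow the numbering of the report.

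Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2531–2597.

Giltinan, D. M., Carroll, R. J. and Ruppert, D. (1986). Some new estimation methods for weighted regression when there are possible outliers. *Technometrics* 28, 219–230.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Jiang, J., Luan, Y. and Wang, Y.-G. (2007). Iterative estimating equations: linear convergence and asymptotic properties. *Ann. Statist.* 35, 2233–2260.

Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How easy is local search? *J. Comput. System Sci.* 37, 79–100.

Mehta, R. (2014). Constant rank bimatrix games are PPAD-hard. *Proc. 46th ACM Symp. Theory of Computing.* arXiv:1402.3350.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.* 48, 498–532.

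## APPENDIX A

Theorems 1 and 4 rest on one simulation theorem.

A *network* with m gates and input z ∈ ℝ² is a recursion

$$A_j=I_j(z)+\sum_{l<j}a_{jl}w_l,\qquad w_j=\max(A_j,0),\qquad j=1,\dots,m,$$

where the Iⱼ are affine and all coefficients are rational. Its output is g(z) = (w_{m−1}, w_m). For k = 1, 2 we write j(k) = m − 2 + k.

**Theorem A.1.** *Let a network with g(ℝ²) ⊂ [1/4, 1/2]² and a rational ε ∈ (0,1) be given. In polynomial time one can construct L, δ and data with p = m + 5 and N = O(m), for which there is a function ζ(β,γ) ∈ ℝ² with the following properties.*

*(a) At every root and every δ-root, γ is interior to K, 1 < θ < 3/2, and ‖g(ζ) − ζ‖ ≤ 1/100. Moreover, for j ≤ m,*

$$A_j(\zeta)>\varepsilon\ \Rightarrow\ \beta_j>1,\qquad A_j(\zeta)<-\varepsilon\ \Rightarrow\ \beta_j<-1.\tag{A.1}$$

*(b) Let Q = Q₁ × Q₂ ⊂ [1/4, 1/2]² be a closed rectangle. Suppose that for every z within distance ε of Q and each k,*

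- *gₖ(z) − zₖ > 1/100 if zₖ < min Qₖ, and*
- *gₖ(z) − zₖ < −1/100 if zₖ > max Qₖ.*

*Then there is a root with ζ ∈ Q.*

### Construction of the data.

Let κ be the reciprocal of a sufficiently large integer depending only on α. Constants in O(·) below depend on α but not on κ. Let α′ be the square of a rational, with |α′ − α| ≤ κ². Put

$$M=(4m+11)/\kappa,\qquad M'=M/\kappa .$$

For three numbers P₀, P₁, P₂, define

$$\zeta_k=\alpha'+\frac{4\alpha'}{\kappa}\Big[\Big(1-\frac{2P_1}{P_0}\Big)+(3+k)\Big(1-\frac{P_2}{P_0}\Big)\Big],\qquad k=1,2.\tag{A.2}$$

Then P₀Iⱼ(ζ) is a linear form in (P₀, P₁, P₂). For η ∈ (0,1), define rationals C_{ji} by

$$\sum_{i=0}^2C_{ji}P_i=\eta^jP_0I_j(\zeta).$$

Choose η = 2^(−poly) so that

$$\sum_{j,i}|C_{ji}|+\sum_{l<j}\eta^{j-l}|a_{jl}|\le\kappa^2 .\tag{A.3}$$

A *cell* is a set of observations with a common design row. Let R be a power of two, to be chosen shortly. Each cell has:

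- a level ℓ;
- a nominal scale S = R^(4ℓ/3−3);
- an offset τ, equal to 0 for the two output cells and to R^ℓ − 1 for all others;
- a standardized fit ξ, which is a linear form in the variables b₀, b₁, …, b_m, c₁, c₂, b′₁, b′₂.

Its fitted value is t = τ + Sξ. Its responses are τ + Sv, with the values v listed below. Here j = 1, …, m, k = 1, 2, and ℓₖ = 9 + 3k.

| Cell | Level | Standardized fit ξ | Values v |
|---|---|---|---|
| sensor 0 | 0 | $-\sum_jC_{j0}b_j$ | 20 |
| sensor 1 | 0 | $-\sum_jC_{j1}b_j$ | 1/2 |
| sensor 2 | 3 | $b_0-\sum_jC_{j2}b_j$ | 20 |
| anchor | 3 | $b_0$ | 0, 0 |
| gate j+ | 0 | $b_j-\sum_{l>j}\eta^{l-j}a_{lj}b_l-M\eta^{-j}\sum_{k:\,j(k)=j}c_k$ | −4, 20 |
| gate j− | 0 | $b_j$ | 4, −20 |
| output k | ℓₖ | $c_k$ | 1, repeated M times |
| guard k | 0 | $4R^kc_k$ | 0, 20 |
| ballast k | ℓₖ | $b'_k$ | 0 once; ±√α′, M′ times each |

This is a model of the form (1.1). Its coefficients are βⱼ = −bⱼ for 1 ≤ j ≤ m, together with

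$$b_0+(R^3-1)/R,\qquad c_k,\qquad b'_k+(R^{\ell_k}-1)/R^{9+4k}.$$

The anchor, gate j−, output and ballast rows show that X has full rank m + 5. The number of observations is N = 4M′ + 2M + 4m + 11.

We now choose R. An elemental fit solves p of the equations ξ = v. Divide the guard equations by 4Rᵏ. The coefficients of all these equations are then independent of R, and the right sides are at most 20 in modulus.

By Cramer's rule and (J), we can therefore compute a number Λ = 2^poly, *independent of R*, with the following property. Within distance 1 of any weighted least squares estimate, all the variables, and all the fits ξ other than those of the guards, are at most Λ in modulus. Take R = 2^poly with

$$R\ge e^{1/\kappa},\qquad R\ge10\kappa^{-2}\max(\Lambda,M\eta^{-m}),\tag{A.4}$$

and take an integer L = poly with L ≥ 3 log R + 1.

The tolerance δ is chosen last. We call a quantity *negligible* if it is bounded by 2^poly δ, with a polynomial that does not involve δ. We take δ = 2^(−poly) so small that the negligible quantities below are less than εR⁻³.

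### Proof of Theorem A.1.

Set

$$e_1=\log(\sigma R^3),\qquad e_2=(\theta-4/3)\log R,$$

$$d_k=e_1+\ell_ke_2,\qquad y_k=\alpha+4\alpha d_k/\kappa .$$

Each of e, d and y is an invertible affine function of γ. In particular, e₁ = 5d₁ − 4d₂ and 3e₂ = d₂ − d₁.

The standardized scale and force of a cell are

$$q=\frac sS=e^{e_1+\ell e_2}\Big(\frac{1+|t|}{R^\ell}\Big)^\theta,\qquad F=\frac1q\sum_v\psi\Big(\frac{v-\xi}q\Big).\tag{A.5}$$

Up to sign, the component of U belonging to a variable is the sum over cells of F times the coefficient of that variable in ξ.

Let P₀, P₁, P₂ be the forces of the sensors. Define ζ(β,γ) by (A.2), with the denominators replaced by max(P₀, 1/2) so that ζ is continuous everywhere.

Call (β,γ) *balanced* if either U = 0, or γ ∈ K and ‖B − β‖ ≤ δ. Roots and δ-roots are balanced.

**Step 1. Bounds at every balanced point.**

The bound Λ applies, so 1 + |tᵢ| ≤ R¹⁸ for all i. If γ ∈ K, it follows that every sᵢ lies between 2^(−poly) and 2^poly. By (2.3), U is then negligible. In the other case U is zero.

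In a ballast cell, each pair ±√α′ exerts a force that is zero or has the sign of −b′ₖ. The equation for b′ₖ therefore gives

$$|\psi(b'_k/q)|/q\le\|U\|.$$

Thus b′ₖ = 0 if U = 0, and otherwise b′ₖ and b′ₖ/q are negligible. In either case the ballast cell has q = e^{dₖ}(1 + O(1/R)).

Put

$$\mu_1(t)=\frac{15-\log_R(1+|t|)}3,\qquad \mu_2(t)=1-\mu_1(t),\qquad V_k=\sum_i\chi(r_i)\mu_k(t_i).$$

Then

$$G=V_1(1,12\log R)'+V_2(1,15\log R)'.\tag{A.6}$$

We have |μₖ(tᵢ)| ≤ 5 for every observation. On ballast k, μₖ = 1 + O(1/R). Apart from the outputs and the ballast pairs there are only 4m + 11 = κM observations.

Let φ(d) = min(1, αe^{−2d}) − α. Let χₗ and tₗ denote the value of χ and the fitted value in output l. The preceding bounds give

$$V_k/M=\frac2\kappa\varphi(d_k)+\sum_{l=1}^2\chi_l\,\mu_k(t_l)+O(\kappa).\tag{A.7}$$

**Step 2. Location of γ at a root or δ-root.**

Let γ₀ = (−3 log R, 4/3). By (A.6),

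$$\langle G,\gamma-\gamma_0\rangle=V_1d_1+V_2d_2 .$$

This vanishes at a root. At a δ-root, the point γ′ = Π_K(γ + G) satisfies

$$\langle\gamma+G-\gamma',\ \gamma'-\gamma_0\rangle\ge0,\qquad\|\gamma'-\gamma\|\le\delta.$$

Hence V₁d₁ + V₂d₂ is at least minus a negligible quantity, and in particular at least −1.

There is c > 0, depending only on α, such that dφ(d) ≤ −c|d| min(|d|, 1) for all real d. With (A.7), this gives

$$c\|d\|\min(\|d\|,1)\le O(\kappa)\|d\|+\kappa^2 .$$

For small κ it follows that ‖d‖ = O(κ). Thus

$$\|y\|\le C_1\tag{A.8}$$

for a constant C₁ ≥ 1 depending only on α.

In particular γ = γ₀ + O(κ). So 1 < θ < 3/2, and γ lies in K at distance at least 1/10 from the boundary. At a δ-root the projection is therefore inactive, and ‖G‖ ≤ δ. By (A.6), V is negligible.

*Steps 3–5 assume only that (β,γ) is balanced and satisfies (A.8).*

**Step 3. The outputs barely move the gates.**

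By Step 1, the bound Λ and (A.4), every cell except the outputs has (1 + |t|)/R^ℓ = 1 + O(κ²). This includes the guards, for which |t| ≤ 4R²Λ/R³. For all these cells,

$$q=e^{e_1+\ell e_2}(1+O(\kappa^2))\in[0.99,1.01].\tag{A.9}$$

In particular, the sensor and gate forces are at most 3 in modulus.

Fix k, and let ξ = 4Rᵏcₖ be the fit of the guard. The output cell has t = R^{ℓₖ}ξ/4, so

$$q_{\rm out}=e^{d_k}\big(R^{-\ell_k}+|\xi|/4\big)^\theta .\tag{A.10}$$

The equation for cₖ is

$$F_{\rm out}+4R^kF_{\rm guard}=M\eta^{-j(k)}F_{j(k)+}+\text{negligible}.\tag{A.11}$$

By (A.4), its right side is at most R in modulus.

- If ξ ≤ −2, then F_out > 0 and F_guard > 1, so the left side exceeds 4R.
- If ξ ≥ 22, then q_out > 1, F_out ≤ M and F_guard < −1, so the left side is below −3R.

Hence −2 < ξ < 22, and

$$|c_k|\le6/R,\qquad M\eta^{-m}|c_k|\le\kappa^2.\tag{A.12}$$

**Step 4. The gates evaluate the network.**

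The equation for bⱼ is

$$F_{j+}+F_{j-}=\sum_iC_{ji}P_i+\sum_{l<j}\eta^{j-l}a_{jl}F_{l+}+\text{negligible}.\tag{A.13}$$

By (A.3), its right side is O(κ²).

We show that |bⱼ| ≤ 6 by downward induction on j. Suppose this holds for all indices above j. By (A.3) and (A.12), gate j+ has fit bⱼ + O(κ²). If bⱼ > 6, then F_{j−} < −1 and F_{j+} ≤ 0. If bⱼ < −6, then F_{j+} > 1 and F_{j−} ≥ 0. Both cases contradict (A.13).

The responses ±20 in the gate cells are consequently clipped. It follows that

- F_{j+} ≥ 0, with strict inequality only if bⱼ < −2;
- F_{j−} ≤ 0, with strict inequality only if bⱼ > 2.

At most one of the two forces is nonzero, so

$$F_{j+}=\max(F_{j+}+F_{j-},\,0).\tag{A.14}$$

Next consider the sensors. The equation for b₀ says that the force of the anchor is −P₂, up to a negligible error. The anchor has two observations and sensor 2 has one, so the anchor is not clipped and |b₀| < 2. Sensors 0 and 1 have fits O(κ²). Hence sensors 0 and 2 are clipped and sensor 1 is not. By (A.9), with relative errors O(κ²),

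$$P_0=e^{-e_1},\qquad P_1=\tfrac12e^{-2e_1},\qquad P_2=e^{-e_1-3e_2}.$$

So P₀ = 1 + O(κ) > 1/2. The bracket in (A.2) equals

$$e_1+3(3+k)e_2+O(\kappa^2)=d_k+O(\kappa^2),$$

and therefore

$$\zeta=y+O(\kappa).\tag{A.15}$$

Now put

$$\hat A_j=\frac{F_{j+}+F_{j-}}{\eta^jP_0},\qquad \hat w_j=\frac{F_{j+}}{\eta^jP_0}.$$

Equations (A.13) and (A.14) become

$$\hat A_j=I_j(\zeta)+\sum_{l<j}a_{jl}\hat w_l+\text{negligible},\qquad \hat w_j=\max(\hat A_j,0).$$

This recursion amplifies errors by at most 2^poly. Hence Âⱼ − Aⱼ(ζ) and ŵⱼ − wⱼ(ζ) are negligible. The network is evaluated at ζ itself, so the larger error in (A.15) is never amplified.

If Aⱼ(ζ) > ε, then F_{j+} > 0, so βⱼ = −bⱼ > 2. If Aⱼ(ζ) < −ε, then F_{j−} < 0, so βⱼ < −2. This proves (A.1).

**Step 5. The outputs return g(ζ) to the variance equations.**

By Step 4, equation (A.11) reads

$$\frac{F_{\rm out}}M+\frac{4R^k}MF_{\rm guard}=g_k(\zeta)+O(\kappa)\in[0.24,0.51].\tag{A.16}$$

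Again let ξ be the fit of the guard.

- If F_guard > 0, then −2 < ξ < 1.01. By (A.10), q_out < 0.6. The output is then clipped, and F_out/M > 1.
- If F_guard < 0, then ξ > 18. By (A.10), q_out > 4, and F_out/M < 1/16.

Both cases contradict (A.16). Thus F_guard = 0 and 0.99 ≤ ξ ≤ 20. By (A.4), the fitted value of the output then satisfies

$$\log_R(1+|t|)=\ell_k+O(\kappa).$$

So on output k we have μₖ = 1 + O(κ), and the other μ is O(κ).

If the output were clipped, we would have q_out ≤ 1 − cₖ ≤ 1 and F_out/M ≥ 1, contrary to (A.16). Its standardized residual r therefore satisfies

$$\psi^2(r)=\frac{(1-c_k)^2}{q_{\rm out}^2}=(1-c_k)\frac{F_{\rm out}}M=g_k(\zeta)+O(\kappa).$$

Also φ(dₖ) = −2αdₖ + O(κ²). Substitution in (A.7) gives

$$V/M=g(\zeta)-y+O(\kappa).\tag{A.17}$$

With (A.15) and κ small,

$$\|V/M-(g(\zeta)-\zeta)\|\le1/200.\tag{A.18}$$

By Step 2, V is zero at a root and negligible at a δ-root. This completes the proof of (a).

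**Step 6. Proof of (b).**

Use y in place of γ, and put

$$\tilde V=V/M+(\Pi_Q\zeta-\zeta)/\varepsilon .$$

The continuous map

$$(\beta,y)\mapsto\big(B,\ \Pi_{[0,1]^2}(y+\tilde V)\big)$$

has a fixed point in 𝓑 × [0,1]². There U = 0 and (A.8) holds, so Steps 3–5 apply.

If yₖ = 1, both terms of Ṽₖ are negative, by (A.15) and (A.17). If yₖ = 0, both are positive. Neither case is possible at a fixed point. Hence y is interior and Ṽ = 0.

By (A.17), ‖V/M‖ ≤ 1, so ζ is within ε of Q. If ζₖ lay outside Qₖ, the hypothesis of (b) and (A.18) would give the two terms of Ṽₖ the same strict sign. Therefore ζ ∈ Q. It follows that V = 0, and the fixed point is a root. ∎

## APPENDIX B

### Proof of Theorem 1.

*Membership.* Approximate fixed points are in PPAD for self-maps of rational boxes that can be evaluated exactly in polynomial time and have Lipschitz constant 2^poly (Etessami and Yannakakis (2010, Section 2)).

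On 𝓑 × K, the scales, the weights and the eigenvalues of X′ΩX lie between 2^(−poly) and 2^poly. So the map (2.5) has Lipschitz constant 2^poly, and it can be evaluated to n digits in time polynomial in n and the input length. Round its values on a fine grid, and interpolate linearly on the standard triangulation. This gives a map of the required kind within δ/2 of (2.5). A δ/2-fixed point of that map is a δ-root.

*Hardness.* Mehta (2014, Theorem 14 of the arXiv version) proves that the following problem is PPAD-hard: find an exact fixed point of a map f: [0,1]² → [0,1]² given by a circuit with rational constants, addition, multiplication by rational constants, and maximum.

Change coordinates so that the square is [1/3, 5/12]². Extend f to ℝ² by first projecting onto this square, which creates no new fixed points. Since max(u,v) = v + max(u − v, 0) and f is positive, f is the output of a network. Let m₀ be its number of gates.

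For π ∈ {0,1}^{m₀}, consider the following linear program in (z, w, λ). Here Aⱼ stands for the affine expression Iⱼ(z) + Σ a_{jl}wₗ. Minimize λ ≥ 0 subject to

$$(2\pi_j-1)A_j\ge-\lambda,\qquad |w_j-\pi_jA_j|\le\lambda\quad(j\le m_0),$$

$$\|(w_{m_0-1},w_{m_0})-z\|\le\lambda .\tag{B.1}$$

The optimal value is a rational of polynomial length, uniformly in π. We can therefore choose ε = 2^(−poly) < 1 such that an optimal value at most ε must be zero. A feasible point with λ = 0 has wⱼ = max(Aⱼ, 0) for all j, and hence f(z) = z.

Append gates that compute

$$g(z)=\Pi_{[1/4,1/2]^2}\big(z+(f(z)-z)/\varepsilon\big),$$

and apply Theorem A.1. By part (a), every fixed point of (2.5) has γ interior to K. So the data have a root, and every root has 1 < θ < 3/2.

Take any root or δ-root, so that ‖g(ζ) − ζ‖ ≤ 1/100. We claim that the projection in g is inactive at ζ. If its kth argument exceeded 1/2, then ζₖ ≥ 0.49 > fₖ(ζ). That argument would then be at most fₖ(ζ) < 1/2, a contradiction. Similarly, if the argument were below 1/4, then ζₖ ≤ 0.26 < fₖ(ζ), and it would be at least fₖ(ζ) > 1/4. The claim follows, and with it

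$$\|f(\zeta)-\zeta\|\le\varepsilon .$$

For j ≤ m₀, let πⱼ = 1 if βⱼ > 0 and πⱼ = 0 otherwise. By (A.1), the point (ζ, w(ζ), ε) is feasible in (B.1). The optimal value is therefore zero, and linear programming gives an exact fixed point of f. Only the signs of β were used, so both parts of the theorem follow. ∎

### Proof of Theorem 4.

Let T(u) = 2u − 4 max(u − 1/2, 0) be the tent map. Put

$$u_1=12z_1-4,\qquad u_{j+1}=T(u_j),\quad j=1,\dots,n+1.$$

This uses n + 1 gates, with Aⱼ = uⱼ − 1/2. Let

$$g_1=\Pi_{[1/4,1/2]}(7/8-u_{n+2}),\qquad g_2=3/8 .$$

Two gates for the projection and two for the output give m = n + 5, so p = n + 10. Put Δ = 2⁻ⁿ and ε = Δ/1000.

Let [a, a + Δ] be one of the 2ⁿ dyadic intervals of length Δ in [0,1]. Define Q by

$$a+\Delta/8\le u_1\le a+3\Delta/8,\qquad 1/3\le z_2\le5/12 .$$

On the left half of the dyadic interval, u_{n+2} = 2(u₁ − a)/Δ. Within ε of Q we therefore have g₁ = 1/2 to the left of Q₁, and g₁ = 1/4 to the right of Q₁. In both cases z₁ ∈ [1/3, 5/12]. Also g₂ = 3/8 is at distance 1/24 from each end of Q₂. So Theorem A.1(b) gives a root with ζ ∈ Q.

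For j ≤ n, the function Aⱼ is affine in u₁ on the dyadic interval. Its slope has modulus at least 1, and it has no zero in the interior. Hence |Aⱼ| ≥ Δ/8 > ε on Q.

Each branch of T maps its half of [0,1] onto [0,1]. The 2ⁿ intervals therefore give all 2ⁿ sign patterns of (A₁, …, Aₙ). Part (i) now follows from (A.1).

For (ii), take a 3-CNF formula in n variables. Give the jth variable the value Aⱼ and its negation the value −Aⱼ. Let Φ be the minimum over clauses of the largest value of a literal in the clause. Before the output gates, insert gates that compute Φ, and then a gate with

$$A_*=\Phi-\Delta/16.$$

If the formula is unsatisfiable, then Φ ≤ 0 for every z. By (A.1), the coefficient of the new gate is below −1 at every root.

If the formula is satisfiable, then Φ ≥ Δ/8 on the rectangle Q belonging to a satisfying assignment. At the root with ζ ∈ Q, that coefficient exceeds 1. ∎

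## APPENDIX C

### Proof of Theorem 2.

The method is bisection over a family of convex problems, as in the algorithm of Adsul et al. (2011) for rank-one games.

Let ρ′ = ψ and ρ(0) = 0. For fixed θ, Huber's criterion

$$D_\theta(\beta,\sigma)=\sum_i\sigma\Big\{\rho\Big(\frac{Y_i-x_i\beta}{\sigma e^{\theta h_i}}\Big)+\frac\alpha2\Big\}$$

is jointly convex in (β, σ). Since ρ(r) − rψ(r) = −ψ²(r)/2,

$$\nabla_\beta D_\theta=-\sigma U,\qquad \partial_\sigma D_\theta=-G_1/2 .$$

We work on 𝓑 × [e^{−L}, e^{L}], with |θ| ≤ 3/2. There D, these derivatives, B and G have Lipschitz constants 2^poly in all arguments. The ellipsoid method finds a point within λ of the minimum value of D_θ in time polynomial in the input length and log(1/λ) (Grötschel, Lovász and Schrijver (1988, Section 4.3)). Call such a point a λ-minimizer.

We claim that for a suitable λ = 2^(−poly), every 3λ-minimizer satisfies the β and log σ parts of (2.4) with tolerance δ/2.

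For the β part, the unrestricted minimum over β at fixed (σ, θ) is attained in 𝓑, by (2.3) and (J). So a gradient step in β cannot decrease D_θ by more than 3λ. The β-gradient is Lipschitz on all of ℝᵖ with constant 2^poly, and hence ‖U‖ ≤ 2^poly √λ. By (2.3), ‖B − β‖ satisfies a bound of the same form.

If the log σ part failed, then |G₁| > δ/2, and log σ could move at least δ/2 in the direction of G₁ without leaving [−L, L]. A short step in that direction would decrease D_θ by at least δ²2^(−poly). This is impossible for small λ, which proves the claim.

It remains to satisfy the θ part. Whenever we compute a point below, we evaluate G₂ there to within δ/8. We stop if the computed modulus is at most δ/4, since the θ part then holds with tolerance δ/2. Otherwise we know the sign of G₂.

Compute λ-minimizers at θ = ±3/2. If G₂ < 0 at the left endpoint, or G₂ > 0 at the right endpoint, the θ part holds exactly and we stop. Otherwise bisect in θ, keeping two λ-minimizers at which G₂ has opposite signs.

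After polynomially many steps the remaining interval is so short that D_θ varies by at most λ across it, uniformly in (β, σ). Both retained points are then 3λ-minimizers for every θ in the interval. By convexity, so is every point between them.

Now bisect along the segment joining the two triples (β, σ, θ). Since G₂ is Lipschitz and changes sign on this segment, the stopping rule is met in polynomially many steps. Rounding to a nearby rational point with γ ∈ K gives a δ-root. ∎

### Proof of Theorem 3.

Membership is proved as in Theorem 1. For hardness we modify the construction of Appendix A. We show that at every root and δ-root, γ is interior to K, ‖g(ζ) − ζ‖ ≤ 1/100, and (A.1) holds. The reduction of Appendix B then applies unchanged.

*The data.* Append a bounded number of gates so that the two last gates are within κ of √g₁ and √g₂. This is done by piecewise linear interpolation of the square root on [1/4, 1/2]. Let m be the new number of gates.

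Replace (A.2) by

$$\zeta_k=\alpha'+\frac{4\alpha'}\kappa\Big(1-\frac{P_k}{P_0}\Big).$$

Define M, M′, C_{ji} and η as before, and put W = Mη^{−m}κ^{−2} and L = 1.

Number the groups 0, 1, 2. Take all offsets equal to 0 and all nominal scales equal to 1. A cell in group k then has q = e^{dₖ}, where dₖ = γₖ. The cells are as follows.

- Each group i has a ballast cell with its own coefficient, as before. It also has a sensor with fit −ΣⱼC_{ji}bⱼ, response 20W and force Pᵢ.
- The gate cells lie in group 0. Their fits are unchanged, and their responses are multiplied by W.
- Output k lies in group k. Its fit is cₖ, and its response 1 is repeated M times.
- Guard k lies in group 0. Its fit is Wcₖ, and its responses are ±10W.

There is no anchor and no b₀. As before, δ is chosen last, and U is negligible at a δ-root by (2.3).

*Location of γ.* The ballast argument of Step 1 gives

$$G_k/M=\frac2\kappa\varphi(d_k)+\chi_k+O(\kappa),\tag{C.1}$$

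where χ₀ = 0 and χ₁, χ₂ are the values of χ in the outputs. The argument of Step 2, with γ₀ = 0, gives d = O(κ). Hence γ is interior to K, G is negligible, and every q lies in [0.99, 1.01]. Equation (C.1) with k = 0 then gives d₀ = O(κ²).

*The gates.* The equation for cₖ is

$$F_{\rm out}+WF_{\rm guard}=M\eta^{-j(k)}F_{j(k)+}+\text{negligible}.$$

If |cₖ| > 11, the guard term exceeds W in modulus, while the other terms are O(κ²W). Hence |cₖ| ≤ 11, and the outputs shift the gate fits by O(κ²W).

The induction of Step 4 now holds with the thresholds 6 and 2 replaced by 6W and 2W. The sensors have fits O(κ²W), so they are clipped and Pᵢ = e^{−dᵢ}. Since d₀ = O(κ²),

$$\zeta_k=\alpha+4\alpha d_k/\kappa+O(\kappa).$$

As in Step 4, the gates evaluate the network at ζ with negligible error, and (A.1) holds.

*The outputs.* We now have

$$\frac{F_{\rm out}}M+\frac WMF_{\rm guard}=\sqrt{g_k(\zeta)}+O(\kappa)\in[0.49,0.72].$$

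If cₖ > 9, the left side is negative. If cₖ < −9, it exceeds 0.99. Hence |cₖ| ≤ 9 and F_guard = 0. The standardized residual of the output therefore satisfies

$$\psi(r)=qF_{\rm out}/M=\sqrt{g_k(\zeta)}+O(\kappa).$$

Substituting in (C.1) gives Gₖ/M = gₖ(ζ) − ζₖ + O(κ) for k = 1, 2. Since G is negligible, ‖g(ζ) − ζ‖ ≤ 1/100 when κ is small. ∎
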